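# OPTIMAL QUANTIZATION TRANSFORMS CAN BE TRACKED WITHOUT BASIS SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive transforms lower the error of quantization-aware training, but each refit scrambles the quantization basis. The current remedy for this *basis shift* is to stop adapting. We prove that basis shift can be avoided, and determine the cost up to absolute constants. An online rule can keep the transform within a factor $1+\delta$ of the WUSH optimum at every step, while the transformed operands move at most
$$\Theta\!\left(\frac1{\gamma+\sqrt\delta}\right)$$
times as far as they would if the transform were frozen for that step. No online rule does better. Here $\gamma$ measures the anisotropy of the layer. The constants are independent of the dimension, condition numbers, eigenvalue gaps and step size. In particular, an anisotropic layer can keep an *exactly* optimal transform at a constant factor in movement. We also show that discrete decisions are necessary: every rule that depends continuously on the training history loses a factor approaching the block size on some arbitrarily slow trajectory.

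## 1 INTRODUCTION

A quantized linear layer can change the basis of its weights and activations without changing their product. The WUSH transform (Chen et al., 2026) gives the best such basis for a fixed layer, under a multiplicative noise model. TWIST (Anonymous, 2026) brings WUSH into quantization-aware training (QAT) by refitting it periodically.

The TWIST experiments expose a conflict. Successive transforms are almost as far apart as independent random rotations, so a refit changes nearly every weight code, even when the learning rate is tiny. In the reported sweeps, refitting to the end of training costs 26–40 millinats of validation loss relative to freezing the transform at three quarters of the run. The authors attribute the jumps to close eigenvalues, adopt freezing, and leave the alignment of successive transforms as future work. This raises a basic question: *can a transform stay optimal while moving no faster than the model does?*

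**Contribution.** We answer this question with matching upper and lower bounds. We compare the *movement* of the transformed operands in one step with their *drift*, the movement they would have under a frozen optimal transform. The worst ratio of the two is the *speed* of an update rule. The bounds hold at every step, and the trajectory may depend on all earlier transforms, as it does in training.

**Results.** Let $d$ be the block size. Let $\gamma$ be a lower bound on the mean absolute deviation of the singular values of the block's output, relative to their mean.

- *Exact tracking.* The optimum can be tracked exactly at speed $O(1/\gamma)$. This holds whenever $4\mid d$, which includes every Hadamard order above two. Eigenvalues may cluster, coincide or cross.
- *Approximate tracking.* In every dimension and on every trajectory, the optimum can be tracked within a factor $1+\delta$ at speed $O(1/\sqrt\delta)$.
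- *Optimality.* Every online rule needs speed $\Omega(1/(\gamma+\sqrt\delta))$.
- *Continuous rules fail.* For any rule that is continuous in the history, and any spectrum, there is a slow trajectory at whose end the rule loses the whole benefit of the Hadamard factor in WUSH.

Thus small eigenvalue gaps do not force basis shift. It is unavoidable only when the spectrum as a whole is nearly flat and very high accuracy is required.

## 2 RELATED WORK

**Transforms for quantization.** The static optimum is due to Chen et al. (2026), and we use its formulation in Anonymous (2026, Appendix E). Sao et al. (2026) prove a related nuclear-norm bound for dithered quantizers. The same functional and its equalized minimizers appear in the theory of dropout (Mianjy et al., 2018). GaugeQuant (Bento & Seabra, 2026) learns rotations by gradient steps during training. We know of no earlier bound on the movement needed to remain optimal.

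**Perturbing a prescribed diagonal.** Making a diagonal constant by plane rotations goes back to Bendel & Mickey (1978). The known general stability bounds are of square-root type. Chen & Li (2024) repair an $\eta$-perturbation of the spectrum at distance $O(\sqrt\eta)$, with a matrix-dependent constant. For nearly tight frames, the repair question is the Paulsen problem (Kwok et al., 2018; Hamilton & Moitra, 2019), whose optimal complex bound also has square-root order (arXiv:2612.11269).

The closest work is Tam (2026), who lifts paths of diagonals at a fixed spectrum to continuous paths of unitaries, and to smooth paths over regular values. He also shows that a Lipschitz lift from a prescribed initial basis can fail to exist. A square-root bound gives no bound on speed as the learning rate decays. Our rule chooses which optimal bases to visit, and so obtains a linear bound that is online and uniform in the dimension.

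**Stability and topology.** Meulemans et al. (2017) introduced a framework for trading solution quality against output speed, and our problem is of this kind. Dym et al. (2024) prove topological obstructions to continuous canonicalization. Our obstruction is in the same spirit, but it concerns approximation quality and covers rules with memory.

## 3 METHODOLOGY

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

### 3.1 BACKGROUND ON OPTIMAL TRANSFORMS

Fix one block, with weights $W$ and activations $X$, each having $d$ linearly independent columns. An invertible $T$ produces $\widetilde W=WT^\top$ and $\widetilde X=XT^{-1}$. Under multiplicative quantization noise, the expected output error is a fixed multiple of
$$\phi(T)=\sum_{i=1}^d\|\widetilde We_i\|^2\,\|\widetilde Xe_i\|^2 .$$
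Let $s_1,\dots,s_d$ be the nonzero singular values of $XW^\top$, with mean $\bar s$. The minimum of $\phi$ is $\phi^\star=d\bar s^2$ (Anonymous, 2026, Theorem E.3 and Remark E.4).

Call $T$ *balancing* if $\widetilde W^\top\widetilde W=\widetilde X^\top\widetilde X$. This says that $G=T^\top T$ solves $G(W^\top W)G=X^\top X$, an equation with a unique positive definite solution. Balancing transforms therefore exist and differ by left orthogonal factors. Their common Gram matrix has eigenvalues $s_i$. If its diagonal entries, the *channel energies*, are $\bar s(1+z_i)$, then $\sum_i z_i=0$ and
$$\frac{\phi(T)}{\phi^\star}=1+\frac1d\sum_i z_i^2. \tag{1}$$
WUSH is one balancing transform with $z=0$. We define the *anisotropy* of the block as
$$\gamma(W,X)=\frac1d\sum_i\Big|\frac{s_i}{\bar s}-1\Big|\in[0,2).$$

### 3.2 OUR APPROACH: TRACKING

A *trajectory* is a sequence $(W_t,X_t)_{t\ge0}$ of such pairs, of fixed shapes. We write $\phi_t,\phi_t^\star,\gamma_t$ for the associated quantities. The matrix $X_t$ may be any factor of the activation moment in use, such as the square root of a running average over earlier batches. Damping is included by appending rows. An *online rule* chooses $T_t$ from the trajectory up to time $t$. Put
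$$Z_t(T)=\begin{bmatrix}W_tT^\top\\ X_tT^{-1}\end{bmatrix},\qquad
\begin{aligned}\mathrm{move}_t&=\|Z_{t+1}(T_{t+1})-Z_t(T_t)\|,\\ \mathrm{drift}_t&=\|Z_{t+1}(B)-Z_t(B)\|,\end{aligned}$$
where $B$ is any balancing transform at time $t$. The drift depends neither on the choice of $B$ nor on the rule. A rule has *speed* $K$ if $\mathrm{move}_t\le K\,\mathrm{drift}_t$ for all $t$.

Our rules have three ingredients.

1. **Balancing.** A symmetric correction of the previous transform restores balance at speed $1+\sqrt2$. It remains to equalize the channel energies by a rotation.
2. **Scheduled rotations.** Pairs of channels are averaged by gradual plane rotations. Each rotation advances at a rate set by the drift of its own channels, so it finishes before they can drift far.
3. **Exact correction.** In an intermediate basis, we keep half of the channels above the mean energy and half below. Three layers of rotations then send the surplus across an expander. Since every rotation is already transferring energy, it can adjust that transfer to first order. This avoids the square-root cost of general repairs.

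### 3.3 THEORETICAL GUARANTEES

**Theorem 1 (Tracking).** *There are deterministic online rules with the following guarantees on every trajectory and at every step.*

*(a) If $4\mid d$, then $T_t$ is balancing with equal channel energies, and*
$$\phi_t(T_t)=\phi_t^\star,\qquad \gamma_t\cdot\mathrm{move}_t\le C\,\mathrm{drift}_t .$$

*(b) For any $d$ and $\delta\in(0,1]$, $T_t$ is balancing with all channel energies within a factor $1\pm\sqrt\delta$ of their mean, and*
$$\phi_t(T_t)\le(1+\delta)\phi_t^\star,\qquad \sqrt\delta\cdot\mathrm{move}_t\le C\,\mathrm{drift}_t .$$

Consider the trajectories with $\gamma_t\ge\gamma$ for all $t$. Let $K_d(\gamma,\delta)$ be the infimum of the speeds, on these trajectories, of online rules that keep $\phi_t(T_t)\le(1+\delta)\phi_t^\star$. Such rules may use arbitrary invertible transforms.

**Theorem 2 (Optimal speed).** *For $4\mid d$ and $\gamma,\delta\in[0,1]$,*
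$$\boxed{\ \frac{c}{\gamma+\sqrt\delta}\ \le\ K_d(\gamma,\delta)\ \le\ \frac{C}{\gamma+\sqrt\delta}\ }$$
*where the case $\gamma=\delta=0$ means that no finite speed suffices.*

Call a rule *continuous* if each $T_k$ is a continuous function of $(W_t,X_t)_{t\le k}$. Fixed transforms are continuous. So is a fixed number of warm-started gradient steps on a smooth surrogate, with or without momentum.

**Theorem 3 (Continuous rules fail).** *Fix a continuous rule, a matrix $M_0\succ0$, an integer $k\ge1$ and numbers $s_1,\dots,s_d>0$. There is a symmetric $M$ with eigenvalues $s_i$ such that, on the trajectory*
$$W_t=X_t=\big((1-t/k)M_0+(t/k)M\big)^{1/2},\qquad 0\le t\le k,$$
*the rule ends with $\phi_k(T_k)\ge\sum_i s_i^2$.*

The value $\sum_i s_i^2$ is the error of WUSH without its Hadamard factor. The bound is sharp, since the continuous rule $T=G^{1/2}$ never exceeds it. When one $s_i$ dominates, its ratio to $\phi^\star$ tends to $d$. If $M_0$ has that same spectrum and $d\ge4$, the whole trajectory is nearly of rank two or less, so $\gamma_t\ge1/2$. When $4\mid d$, Theorem 1(a) tracks this trajectory exactly at constant speed. Our rules move gradually along each trajectory, but their discrete choices can differ between nearby trajectories.

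**What the bounds say for training.** Under a rule of speed $K$, at most $(K\,\mathrm{drift}_t/r)^2$ transformed entries move by $r$ or more in step $t$. On a fixed grid, every other entry keeps its code unless it was within $r$ of a cell boundary. A frozen transform has the same guarantee with $K=1$. If the drift is summable, the transformed operands converge without any freezing schedule.

The rules also retain the convergence bounds of Anonymous (2026, Proposition E.11), which use only the value of $\phi$ and the fact that the transform is determined by the history. Applied to factors of the moments in that proposition, rule (a) leaves its bounds unchanged, and rule (b) multiplies their quantization terms by $1+\delta$.

## 4 CONCLUSION

Optimality and basis stability are compatible, and their trade-off is $\Theta(1/(\gamma+\sqrt\delta))$. Our results concern the second-moment objective $\phi$ and the movement of the operands, in exact arithmetic. The constants are large and unoptimized, and we make no claim about validation loss. Testing simplified versions of these rules in pre-training is a natural next step.

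## A THEORETICAL ANALYSIS

### A.1 REDUCTION TO ROTATIONS

**Lemma A.1 (Balancing).** *There is an online choice of balancing transforms $B_t$ with*
$$\|Z_{t+1}(B_{t+1})-Z_t(B_t)\|\le(1+\sqrt2)\,\mathrm{drift}_t .$$

*Proof.* The argument uses the Procrustes description of the Bures–Wasserstein distance (Bhatia et al., 2019). Start with any balancing $B_0$. Let $U,V$ be the two blocks of $Z_t(B_t)$, and $U_1,V_1$ those of $Z_{t+1}(B_t)$. Let $G\succ0$ solve $GU_1^\top U_1G=V_1^\top V_1$, and set $B_{t+1}=G^{1/2}B_t$.

The new operands $U_2=U_1G^{1/2}$ and $V_2=V_1G^{-1/2}$ have a common Gram matrix $A$, and $\operatorname{tr}A=\|V_1U_1^\top\|_*$. For $x>0$, the numbers $x^{1/2}-1$ and $1-x^{-1/2}$ have the same sign. Hence
$$\begin{aligned}\|U_2-U_1\|^2+\|V_2-V_1\|^2&=\operatorname{tr}A\big[(I-G^{-1/2})^2+(G^{1/2}-I)^2\big]\\&\le\operatorname{tr}A(G^{1/2}-G^{-1/2})^2\\&=\|U_1\|^2+\|V_1\|^2-2\|V_1U_1^\top\|_* .\end{aligned}$$
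Pad the blocks with zero rows to equal height. Since $U^\top U=V^\top V$, we have $V=OU$ for an orthogonal $O$. As $\|V_1U_1^\top\|_*\ge\langle V_1,OU_1\rangle$, the last expression is at most
$$\|OU_1-V_1\|^2=\|O(U_1-U)-(V_1-V)\|^2\le2\,\mathrm{drift}_t^2 .$$
The triangle inequality completes the proof. □

A *tracker* receives matrices $F_t$ online and returns orthogonal matrices $P_t$, or unitary ones for complex input. Its *output* is $Y_t=F_tP_t$. It has speed $K\ge1$ if $\|\Delta Y\|\le K\|\Delta F\|$, where $\Delta$ denotes a one-step difference. The *energy* of a column is its squared norm.

If we run a tracker on $F_t=Z_t(B_t)$ and set $T_t=P_t^\top B_t$, then $T_t$ is balancing and $Z_t(T_t)=Y_t$. By Lemma A.1 and (1), it suffices to construct trackers that equalize column energies. We use three facts.

- **Composition.** Feeding one tracker's output to another multiplies their speeds. Running trackers on disjoint sets of columns gives the maximum of their speeds.
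- **Normalization.** A tracker for inputs of fixed norm extends to all nonzero inputs at the same speed. Apply to both input and output the identity
$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\Big\|\tfrac a{\|a\|}-\tfrac b{\|b\|}\Big\|^2 .$$
- **Transfer.** Suppose $F_t^\top F_t\preceq L^2G_t^\top G_t$ and $\|\Delta G\|\le L'\|\Delta F\|$. The rotations of a speed-$K$ tracker run on $G_t$ have speed at most $1+LL'(K+1)$ on $F_t$. Indeed, $\|F_t\Delta P\|\le L\|G_t\Delta P\|\le L(K+1)\|\Delta G\|$.

### A.2 APPROXIMATE EQUALIZATION

**Proposition A.2 (Scheduled rotations).** *Let $0<\varepsilon\le1$, and let the input have $n$ columns. Suppose it is either*

*(i) a real matrix of squared norm $n$, or*

*(ii) a stack of two complex matrices, each of squared norm $n$.*

*There is a tracker of speed $C/\varepsilon$ that keeps every column energy of each matrix in $[1-\varepsilon,1+\varepsilon]$.*

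Case (i) with $\varepsilon=\sqrt\delta$ proves Theorem 1(b). Case (ii) is used in Section A.4.

*Proof.* Assume $n\ge2$, since $n=1$ is trivial. Join successive inputs by great-circle arcs, one for each matrix. This increases each step's length by a factor of at most $\pi/2$. Parametrize the resulting path $F(\tau)$ by arclength, so that $\|\dot F\|=1$. We construct $P(\tau)$ online with $\|(FP)^{\boldsymbol\cdot}\|\le C/\varepsilon$.

Let $z_i$ list the energies of output column $i$, minus one. Thus $z_i\in\mathbb R$ in case (i), $z_i\in\mathbb R^2$ in case (ii), and $\sum_i z_i=0$. Put
$$h=10^{-6}\varepsilon,\qquad N=\sum_i\|z_i\|^2 .$$
Call column $i$ *calm* if $\|z_i\|<\varepsilon/10$.

*Averaging two columns.* We use the geometry behind the Toeplitz–Hausdorff theorem (Davis, 1971). Hold the input fixed and multiply columns $i,j$ by a $2\times2$ orthogonal or unitary matrix $R$. The sum $z_i+z_j$ is unchanged, and $z_i-z_j$ is a linear function of $R\operatorname{diag}(1,-1)R^*$.

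The latter matrix ranges over a sphere centered at zero, in a real space of dimension two in case (i) and three in case (ii). The linear function therefore vanishes at an antipodal pair of points. One of them is within angle $\pi/2$ of the starting point. Along the arc to it, the function is multiplied by a scalar that decreases from $1$ to $0$. So there is a path $R(r)=e^{r\Omega}$, $0\le r\le1$, with $\|\Omega\|_{\rm op}\le\pi/4$, along which the two values are
$$\frac{z_i+z_j}2\pm\lambda(r)\frac{z_i-z_j}2,\qquad 0\le\lambda(r)\le1,\quad\lambda(1)=0. \tag{2}$$
To initialize, repeatedly average the two most distant values. This drives $N$ to zero, and we stop when $N\le h^2$.

*Jobs.* A *job* on $\{i,j\}$ computes $\Omega$ at its starting time and then applies $e^{r\Omega}$ to these two columns of $P$, advancing at rate
$$\dot r=\frac{a_{ij}+n^{-1/2}}h,\qquad a_{ij}=\big\|\dot FP[e_i,e_j]\big\| .$$
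It finishes when $r=1$, which takes time at most $h\sqrt n$. Simultaneous jobs use disjoint columns, so $\sum a_{ij}^2\le1$. Columns outside all jobs are *idle*.

The job's own rotation does not affect $a_{ij}$. The actual pair of columns therefore differs from the pair planned at the start by at most $\int a_{ij}\le h$. If both starting values have norm at most $\varepsilon$, we obtain:

(J) Throughout the job, the actual values are within $3h$ of the planned values (2).

*The schedule.* Divide time into rounds of length $h\sqrt n$.

- At the start of a round, stop all running jobs where they are. Let $I$ consist of $k=\lceil n/8\rceil$ columns with the largest $\|z_i\|$. Choose an injection $\pi:I\to I^c$ maximizing $\sum_{i\in I}\|z_i-z_{\pi(i)}\|^2$. Start a *routine* job on each pair $\{i,\pi(i)\}$.
- During the round, whenever an idle column reaches $\|z_i\|=\varepsilon/2$, start an *urgent* job between it and an idle calm column.

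Routine jobs finish within their round.

*The invariant.* We show by induction over events that idle columns have $\|z_i\|\le\varepsilon/2$, and that every job starts with one calm column and one column with $\|z_i\|\le\varepsilon/2+3h$.

Suppose this holds so far. By (J), all values so far have norm at most $\varepsilon/2+6h\le\varepsilon$. A finished job releases values of norm at most $3\varepsilon/10+5h<\varepsilon/2$. An urgent job stopped at the end of a round leaves values of norm at most $\varepsilon/2+3h$. It remains to show that calm columns are plentiful.

*Bounding $N$.* The rates of the running jobs sum to at most $(\sqrt{n/2}+\sqrt n/2)/h\le1.5\sqrt n/h$. Hence at most $1.5n$ jobs finish in a round, and at most $2n$ start. In particular, each round has finitely many events.

By (2) and (J), a job raises $\|z_i\|^2+\|z_j\|^2$ above its starting value by at most $14\varepsilon h$. A finished job lowers it by at least $\frac12\|z_i-z_j\|^2-14\varepsilon h$, with the difference taken at the start. An idle column changes $\|z_i\|^2$ at rate at most $6\varepsilon\|\dot FPe_i\|$, and these rates sum to at most $6\varepsilon\sqrt n$. All these error terms add up to at most $34\varepsilon hn$ per round.

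At the start of a round, let $\mu$ be the mean of the values outside $I$, so that $\sum_{i\in I}z_i=-(n-k)\mu$. Comparing $\pi$ with a uniformly random injection gives
$$\sum_{i\in I}\|z_i-z_{\pi(i)}\|^2\ge\sum_{i\in I}\|z_i-\mu\|^2\ge\sum_{i\in I}\|z_i\|^2\ge N/8 .$$
A round therefore replaces $N$ by at most $\frac{15}{16}N+34\varepsilon hn$. It follows that $N\le544\varepsilon hn$ at the start of every round, and $N\le578\varepsilon hn$ at all times. At most $0.06n$ columns are then not calm.

*Closing the induction.* At the start of a round, all non-calm columns belong to $I$. So all routine partners and all idle columns are calm.

Now suppose an urgent job is requested. A non-calm column exists, so $n\ge17$. By (J), the triggering column of each running urgent job has $\|z_i\|\ge\varepsilon/4-\varepsilon/20-3h$, and is not calm. The number of columns that are busy or not calm is thus at most
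$$2k+0.12n\le0.37n+2<n .$$
An idle calm partner exists, and the invariant is preserved.

*Speed.* Each pair of columns has squared norm at most $8$. Therefore
$$\|F\dot P\|^2\le\frac{8(\pi/4)^2}{h^2}\sum_{\rm jobs}(a_{ij}+n^{-1/2})^2\le\frac{16}{h^2},$$
and $\|(FP)^{\boldsymbol\cdot}\|\le1+4/h$. □

### A.3 BOUNDED FLOWS ON AN EXPANDER

For every even $d\ge4$, there is a bipartite multigraph on $d$ vertices that is a union of three perfect matchings and has second adjacency eigenvalue at most $2\sqrt2$ (Marcus et al., 2018). Fix one, with left side $\{1,\dots,d/2\}$. Its edge boundaries satisfy
$$|\partial S|\ge(3-2\sqrt2)\frac{|S||S^c|}{d}\ge\frac1{12}\min(|S|,|S^c|). \tag{3}$$
Orient the edges from left to right, and let $\operatorname{div}f$ be the net outflow of an edge vector $f$. For $b>0$, define
$$\mathcal C(\xi)=\{f:\operatorname{div}f=\xi,\ \|f\|_\infty\le b\}.$$

**Lemma A.3 (Stable flows).** *Let $\xi,\xi'$ have zero sum and entries of magnitude at most $b/24$. Then $\mathcal C(\xi)$ and $\mathcal C(\xi')$ are nonempty. Every $f\in\mathcal C(\xi)$ is within Euclidean distance $167\|\xi'-\xi\|$ of $\mathcal C(\xi')$.*

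*Proof.* Scale to $b=1$. By (3), $|\sum_{i\in S}\xi_i|\le|\partial S|/2$ for every $S$, and likewise for $\xi'$. The max-flow min-cut theorem gives nonemptiness.

Let $f'=f+w$ be the nearest point of $\mathcal C(\xi')$. The constraints are polyhedral, so there is a Lagrange multiplier $p\in\mathbb R^d$ such that, on each edge $e=(i,j)$, the value $f'_e$ is $f_e+p_i-p_j$ clipped to $[-1,1]$. Since $|f_e|\le1$, this gives $w_e^2\le w_e(p_i-p_j)$. Summing,
$$\|w\|^2\le\langle p,\xi'-\xi\rangle. \tag{4}$$

Call $e$ *free* if $w_e=p_i-p_j$. On any other edge, $f'$ carries a full unit from the higher value of $p$ to the lower. Let $S$ be an upper level set of $p$. The net flow out of $S$ is at most $|\partial S|/2$. Non-free boundary edges contribute $1$ each, and free ones at least $-1$. So at least a quarter of the boundary edges are free.

We finish with the level-set argument from Cheeger's inequality (Alon, 1986). Shift $p$ to have median zero, and let $u$ be its positive or negative part. Each set $\{u^2>r\}$ with $r\ge0$ has at most $d/2$ vertices, and is an upper level set of $p$ or the complement of one. Integrating (3) over $r$ and applying Cauchy–Schwarz,
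$$\frac{\|u\|^2}{48}\le\sum_{(i,j)\ \rm free}|u_i^2-u_j^2|\le\|w\|\cdot\sqrt6\,\|u\| .$$
Thus $\|p\|\le48\sqrt{12}\,\|w\|\le167\|w\|$, and (4) proves the claim. □

### A.4 EXACT EQUALIZATION

We first solve a version of the problem with no small parameter. For stacked vectors $y=(y_+,y_-)$, write
$$[y,y']=\langle y_+,y'_+\rangle-\langle y_-,y'_-\rangle,$$
and call $[y,y]$ the *charge* of $y$. For a symmetric matrix $D$, let $D_\pm\succeq0$ denote its positive and negative parts.

**Proposition A.4 (Cancelling charges).** *Let $4\mid d$. Consider inputs*
$$G=\begin{bmatrix}G_+\\G_-\end{bmatrix},\qquad G_\pm=(I+D_\pm)^{1/2},$$
*where $D$ is symmetric of order $d$, $\operatorname{tr}D=0$ and $\|D\|_*=d$. There is a tracker of speed $O(1)$ whose output columns all have charge zero.*

*Proof.* We have $G_\pm\succeq I$ and $\|G_\pm\|^2=3d/2$. The charges of $GP$ form the diagonal of $P^\top DP$. We compose three trackers, each of speed $O(1)$.

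*Step 1: separating the two halves.* Let $J=\operatorname{diag}(I_{d/2},-I_{d/2})$ and $g=\operatorname{tr}(JP^\top DP)/d$. The mean charges of the left and right halves are $g$ and $-g$, and $g\le1$. We maintain $g\ge1/4$.

Let $E_+$ be spanned by eigenvectors for the $d/2$ largest eigenvalues $\lambda_i$ of $D$, and let $E_-=E_+^\perp$. If the left columns of $P$ span $E_+$, then $dg=\sum_i|\lambda_i-m|$, where $m$ is a median eigenvalue. The zero trace gives $d|m|\le\sum_i|\lambda_i-m|$. Hence $d=\sum_i|\lambda_i|\le2dg$, so $g\ge1/2$.

For any $P$, the cosine–sine decomposition gives orthonormal bases $(a_k)$ of $E_+$ and $(b_k)$ of $E_-$, and angles $\theta_k\in[0,\pi/2]$, such that the left columns of $P$ have the same span as the vectors $\cos\theta_k\,a_k+\sin\theta_k\,b_k$. Then
$$\frac{dg}2=\sum_k\big(\cos^2\theta_k\;a_k^\top Da_k+\sin^2\theta_k\;b_k^\top Db_k\big).$$
Rotate the planes spanned by $a_k,b_k$ so that the angles become $(1-r)\theta_k$. This defines a path $P(r)$, $0\le r\le1$, with $\|P'(r)\|_{\rm op}\le\pi/2$. For fixed $D$, the value $g$ is nondecreasing along it and ends at $1/2$ or more.

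Put $\ell=\sqrt d/64$ and work in rounds. At the start of a round, compute this path. Once the input has moved a total distance $L$ in the round, output $P(\min(1,L/\ell))$. Start a new round when $L\ge\ell$. Initially, and after any single step longer than $\ell$, jump to a basis with $g\ge1/2$ and start a new round. Since $\|G\|=\sqrt{3d}$, both kinds of update have speed $O(1)$.

Within a round $L\le2\ell$. For fixed $P$, the value $g$ is $(4/\sqrt d)$-Lipschitz in $G$, so it stays within $1/8$ of its planned value. Every round therefore starts with $g\ge3/8$, and $g\ge1/4$ throughout.

*Step 2: equalizing within each half.* Set $\varepsilon=10^{-5}$. In each half of the current output, combine consecutive columns into complex columns $y_{2k-1}+\mathrm i\,y_{2k}$. A unitary transformation of these is an orthogonal transformation of the real columns, and it leaves $g$ unchanged.

In each of the $+$ and $-$ blocks, every real column has energy at least $1$. Each half then has total energy at most $d$, so the mean energy of its complex columns lies in $[2,4]$. Normalize the two blocks separately, which is a $1$-Lipschitz operation here, and apply Proposition A.2(ii). By transfer, the speed is $O(1)$. Each real pair now has total energy at most $9$, and total charge within $8\varepsilon$ of $2g$ on the left or $-2g$ on the right.

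For one pair, let $\Gamma$ be its $2\times2$ matrix of products $[y_i,y_j]$. The eigenvalues of $\Gamma+10I$ lie in $[1,19]$, so $(\Gamma+10I)^{1/2}$ is an $O(1)$-Lipschitz function of the pair. Apply Proposition A.2(i) to this square root, using normalization, and transfer the rotation to the pair. Doing this for all pairs has speed $O(1)$. It brings each charge within $19\varepsilon$ of its pair's mean.

The charges are now $g+\xi_i$ on the left and $-g+\xi_j$ on the right, where
$$\sum_i\xi_i=0,\qquad\|\xi\|_\infty\le23\varepsilon .$$
Call this output $Y$. Its columns have norm at most $3$, so
$$\sqrt d\,|\Delta g|+\|\Delta\xi\|=O(\|\Delta Y\|). \tag{5}$$

*Step 3: discharging across the expander.* Take $b=1/100$, so that $23\varepsilon\le b/24$. Maintain $f_t\in\mathcal C(\xi_t)$ by projecting the previous flow onto the new set. Lemma A.3 and (5) give $\|\Delta f\|=O(\|\Delta Y\|)$.

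At each time, process the three matchings in order, starting from $Y_t$. On edge $e=(i,j)$, rotate the two columns so as to move charge $g/3+f_e$ from $i$ to $j$. After $m$ matchings, the charge of column $i$ should then be
$$\pm\Big(\frac{3-m}3\,g+\sum_{e\ni i,\ e\text{ unprocessed}}f_e\Big), \tag{6}$$
with the plus sign on the left. For $m=0$ this holds because $\operatorname{div}f=\xi$. For $m=3$ it is zero.

We check that these rotations exist and vary slowly. On a given edge, let $\alpha$ be the current difference of charges, $\alpha'$ the desired difference, and $\beta=2[y_i,y_j]$. By (6),
$$\alpha-|\alpha'|\ge\tfrac23g-10b\ge\tfrac1{15}. \tag{7}$$
A rotation by $\theta$ preserves the sum of the charges and makes their difference $\alpha\cos2\theta+\beta\sin2\theta$. So we may take
$$\theta=\frac12\Big(\arctan\frac\beta\alpha+\arccos\frac{\alpha'}{\sqrt{\alpha^2+\beta^2}}\Big).$$
This function is smooth on $\{\alpha>|\alpha'|\}$. Each matching at most doubles the largest column energy. Together with (7), this confines $(\alpha,\beta,\alpha')$ to a fixed compact convex subset of that domain, on which $\theta$ is $O(1)$-Lipschitz.

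Let $Y^{(m)}$ be the matrix after $m$ matchings. Summing squared changes over the disjoint edges of a matching gives
$$\|\Delta Y^{(m)}\|=O\big(\|\Delta Y^{(m-1)}\|+\sqrt d\,|\Delta g|+\|\Delta f\|\big).$$
Three applications give $\|\Delta Y^{(3)}\|=O(\|\Delta Y\|)$. □

**Proof of Theorem 1(a).** Normalize $F_t=Z_t(B_t)$ to squared norm $d$, and put $A_t=F_t^\top F_t$. Its eigenvalues are $s_i/\bar s$, so $\gamma_t=\|A_t-I\|_*/d$. In particular,
$$|\Delta\gamma|\le\|\Delta A\|_*/d\le2\|\Delta F\|/\sqrt d. \tag{8}$$
First suppose all $\gamma_t$ are positive. Run Proposition A.4 on $D_t=(A_t-I)/\gamma_t$. Then $P_t^\top A_tP_t$ has unit diagonal, so $T_t$ is optimal by (1). It remains to bound the speed.

*The rescaled input.* For $0<\kappa\le2$, define
$$\Psi_\pm(F,\kappa)=\big(I+(F^\top F-I)_\pm/\kappa\big)^{1/2},$$
so that $G_{t,\pm}=\Psi_\pm(F_t,\gamma_t)$. The scalar functions $x\mapsto(1+(x^2-1)_\pm/\kappa)^{1/2}$ are $(\sqrt2/\kappa)$-Lipschitz, by differentiation.

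A scalar function $\psi$ has the same Lipschitz constant on symmetric matrices in Frobenius norm. Indeed, if $M,M'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, then
$$\|\psi(M)-\psi(M')\|^2=\sum_{i,j}\big(\psi(\lambda_i)-\psi(\lambda'_j)\big)^2\langle u_i,u'_j\rangle^2 .$$
Apply this to $\left[\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right]$ and take the lower right block. It shows that $\Psi_\pm(\cdot,\kappa)$ is $(2/\kappa)$-Lipschitz.

Label two consecutive inputs $F,F'$ so that their anisotropies satisfy $\gamma\le\gamma'$. We have $\operatorname{tr}(F^\top F-I)_\pm=\gamma d/2$, and $\sqrt{1+x}-\sqrt{1+y}\le\sqrt x-\sqrt y$ for $x\ge y\ge0$. With (8), these give
$$\|\Psi_\pm(F,\gamma)-\Psi_\pm(F,\gamma')\|\le\sqrt{d/2}\,\big(1-\sqrt{\gamma/\gamma'}\big)\le\frac{\sqrt2}{\gamma'}\|F-F'\| .$$
Adding the Lipschitz bound at $\kappa=\gamma'$ and combining both signs yields $\|\Delta G\|\le5\|\Delta F\|/\gamma'$.

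*Transfer.* Since $\gamma_t\le2$, we have $A_t=I+\gamma_tD_t\preceq2G_t^\top G_t$. The transfer fact, applied to this step, gives speed $O(1/\max(\gamma_t,\gamma_{t+1}))$ on $F_t$.

*Isotropic steps.* If $\gamma_t=0$, every rotation is optimal. Output $P_t=I$, and restart the tracker at the next positive anisotropy. A step into or out of such a time moves the normalized output by at most $2\sqrt d$. By (8), this satisfies the same speed bound. If both anisotropies vanish, there is nothing to prove. Normalization and Lemma A.1 finish the proof. □

### A.5 LOWER BOUND FOR THE SPEED

**Proof of Theorem 2.** For the upper bound, use the better of the two rules in Theorem 1. For the lower bound, let $s>0$ satisfy $s\ge\max(\gamma,4\sqrt\delta)$. We show that $K_d(\gamma,\delta)\ge1/(64s)$ whenever $s\le s_0$, a small absolute constant.

*Near-optimal transforms.* Let $R$ be symmetric with $R^2=I$ and $\operatorname{tr}R=0$. Put $M=I+sR$ and $W=X=M^{1/2}$. The anisotropy is $s$, and $\phi^\star=d$.

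Suppose $\phi(T)\le(1+\delta)d$, and let $u_i,v_i$ be the columns of $\widetilde W,\widetilde X$. The products $\langle u_i,v_i\rangle=1+s(TRT^{-1})_{ii}$ sum to $d$. Hence
$$\sum_i\Big[(\langle u_i,v_i\rangle-1)^2+\big(\|u_i\|^2\|v_i\|^2-\langle u_i,v_i\rangle^2\big)\Big]=\phi(T)-d\le\frac{s^2d}{16}.$$
Call $i$ *regular* if its summand is at most $s^2/4$. At least $3d/4$ indices are regular. For these, $|(TRT^{-1})_{ii}|\le1/2$, the product $\|u_i\|\|v_i\|$ is $1+O(s)$, and the angle between $u_i$ and $v_i$ is $O(s)$. So for any symmetric $R'$ of operator norm one,
$$(TR'T^{-1})_{ii}=u_i^\top M^{-1/2}R'M^{-1/2}v_i=a^\top R'a+O(s), \tag{9}$$
where $a$ is either $u_i/\|u_i\|$ or $v_i/\|v_i\|$.

*The trajectory.* Start with $R_0=J=\operatorname{diag}(I_{d/2},-I_{d/2})$, and let the rule return $T_0$. Factor $T_0^{-1}=QL$, with $Q$ orthogonal and $L$ upper triangular, and set $R_1=QJQ^\top$. Then $T_0R_1T_0^{-1}=L^{-1}JL$ has diagonal entries $\pm1$. Present the operands built from $R_1$, and let the rule return $T_1$.

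At least $d/2$ indices are regular at both times. For such an index, take the longer of $u_i,v_i$ at time zero, which has length at least $1/2$. Let $a_0,a_1$ be the directions of that column at the two times. By (9) with $R'=R_1$,
$$2\sin\angle(a_0,a_1)=\|a_0a_0^\top-a_1a_1^\top\|_*\ge|a_0^\top R_1a_0-a_1^\top R_1a_1|\ge\tfrac12-O(s)\ge\tfrac14 .$$
The column moves by at least $1/16$, so $\mathrm{move}_0\ge\sqrt{d/2}/16$. The identity is balancing, so
$$\mathrm{drift}_0=\sqrt2\,\big\|(I+sR_1)^{1/2}-(I+sR_0)^{1/2}\big\|\le2\sqrt2\,s\sqrt d .$$
The ratio is at least $1/(64s)$. Take $s=\max(\gamma,4\sqrt\delta)$, or let $s\downarrow0$ if both parameters vanish.

*The remaining range.* If $\max(\gamma,4\sqrt\delta)>s_0$, it suffices to show $K_d\ge1$. Choose $M\succ0$ with anisotropy at least $1$. Move $W=X$ from $\left[\begin{smallmatrix}M^{1/2}\\0\end{smallmatrix}\right]$ to $\left[\begin{smallmatrix}0\\M^{1/2}\end{smallmatrix}\right]$. The two outputs have disjoint supports, and each has squared norm at least $2\|XW^\top\|_*=2\operatorname{tr}M$. Thus $\mathrm{move}_0^2\ge4\operatorname{tr}M=\mathrm{drift}_0^2$. □

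**Remark A.5 (Small steps do not help).** The matrices $R_0$ and $R_1$ are joined by a path of orthogonal conjugates of length $O(\sqrt d)$. Subdividing it gives arbitrarily small steps, constant anisotropy $s$, and total drift $O(s\sqrt d)$. By the triangle inequality, some step still has ratio $\Omega(1/s)$.

### A.6 THE OBSTRUCTION TO CONTINUOUS RULES

**Proof of Theorem 3.** For $M\succ0$, let $T(M)$ be the final transform on the stated trajectory from $M_0$ to $M$. This is a continuous map into $GL(d)$.

Let $\mathcal F$ be the closed connected manifold of complete flags $V=(V_1\subset\dots\subset V_d)$ in $\mathbb R^d$. For each flag, let $M_V$ be the symmetric matrix with eigenvalue $s_i$ on the line $V_i\cap V_{i-1}^\perp$, where $V_0=0$. It depends continuously on $V$ and preserves every $V_i$. Consider the homotopy
$$\Phi_r:\mathcal F\to\mathcal F,\qquad\Phi_r(V)=T\big((1-r)M_0+rM_V\big)\,V,\qquad0\le r\le1 .$$
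The map $\Phi_0$ is the action of one invertible matrix, so it is a homeomorphism. Therefore $\Phi_1$ has mod-two degree one and is surjective.

Choose $V$ such that $\Phi_1(V)$ is the standard coordinate flag, and put $M=M_V$ and $T=T(M)$. Then $TMT^{-1}$ is upper triangular with diagonal $s_1,\dots,s_d$. At the final step $\widetilde W^\top\widetilde X=TMT^{-1}$. Cauchy–Schwarz now gives
$$\phi_k(T)=\sum_i\|\widetilde We_i\|^2\|\widetilde Xe_i\|^2\ge\sum_i(TMT^{-1})_{ii}^2=\sum_i s_i^2 .\qquad\square$$
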